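# Hidden complex block sizes and the inverse problem for overlaps in random energy models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the energies of a random energy model (REM) form a Poisson process with an exponential density, the probability $\langle Y_k\rangle$ that $k$ replicas occupy the same configuration is given by Parisi's one-step formula. Derrida and Mottishaw found that for other densities the blocks of the Parisi matrix fluctuate and can have complex sizes. We ask whether the $\langle Y_k\rangle$ determine the density of a Poisson REM. At one temperature they do not. We construct periodically modulated densities whose complex blocks have exactly zero weight, so that Parisi's formula holds for every $k$. Any density obeying the formula is fixed, up to a shift of the energies, by its real block size and its set of hidden block sizes. In contrast, if the formula holds for every $k$ at two different temperatures, the density must be exponential. This gives a criterion for the convergence of a REM with an arbitrary distribution of independent energies. Finally, every probability distribution of block sizes in $(0,1)$ is produced by exactly one positive mixture of exponentials, up to a shift. When its support is compact in $(0,1)$, it is also produced by a continuum of other densities.

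**Keywords.** Spin glasses, Random energy model, Replica symmetry breaking, Poisson–Dirichlet distribution, Inverse problems.

## 1. Introduction

The random energy model [1] is a spin glass in which the predictions of replica symmetry breaking [2, 3] can be tested without replicas. Let $w_i=e^{-\beta E_i}/Z$ be the Gibbs weight of configuration $i$ in a given sample. The probability that $k$ copies of the system are in the same configuration is $Y_k=\sum_i w_i^k$. For a Parisi matrix with blocks of size $\mu\in(0,1)$, the replica method predicts the sample averages

$$
\langle Y_k\rangle=\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)},\qquad k=1,2,\dots \tag{1}
$$

This was confirmed for the REM in [4]. It holds because the low energies form a Poisson process of density $Ae^{\beta_cE}$, with $\beta_c=\mu\beta$ [5]. Formula (1) is equivalent to the Ghirlanda–Guerra relations [6] which involve a single group of replicas,
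$$k\langle Y_{k+1}\rangle=(\langle Y_2\rangle+k-1)\langle Y_k\rangle .$$

Derrida and Mottishaw [7], building on [8, 9], studied Poisson processes with other densities $\rho(E)$. When $\rho(E)=\sum_jA_je^{\beta\mu_jE}$, they showed that (1) is replaced by

$$
\langle Y_k\rangle=\int\frac{\Gamma(k-\mu)}{\Gamma(k)\,\Gamma(1-\mu)}\,W(d\mu),\qquad k=1,2,\dots \tag{2}
$$

where $W$ gives a weight $W_j$ to each block size $\mu_j$. If the density oscillates, as it does for discrete energies, some of the $\mu_j$ are complex.

Our aim is to go in the opposite direction. *Can the density be recovered from the overlaps $\langle Y_k\rangle$, that is, from the distribution $W$ of block sizes? In particular, if the blocks do not appear to fluctuate, must the density be exponential?* We call a density *Parisi-like at $\beta$* if (1) holds at that inverse temperature for all $k$ and some $\mu\in(0,1)$.

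The earlier characterizations of the exponential density that we know use different information. The whole law of the weights $(w_i)$ determines any Poisson density up to a shift, by a result of Pitman and Yor ([10, Lemma 7.5], see [11, §4.1]). Invariance of this law under random reweighting leads to mixtures of exponential Poisson processes [12, 13]. For $n$ independent variables with a fixed law, the convergence $\langle Y_2\rangle\to1-\mu$ along *all* integers $n$ forces a regularly varying tail ([14], see also [15], and [16] for recent work on subsequences). For a Poisson REM this would amount to observing all the multiples of $\rho$.

Here there is a single density, and only the $\langle Y_k\rangle$ are known. They are the moments of the probability measure $\langle\sum_iw_i\delta_{w_i}\rangle$, called the structural distribution, and (1) says that this measure is Beta$(1-\mu,\mu)$. The structural distribution does not determine a general random partition [11, §2]. We have not found the question treated for Poisson models.

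Our answers for Poisson REMs are the following.

- For every $\mu\in(0,1)$ there are Parisi-like densities which are not exponential. For all of them $Y_2$ fluctuates more than the replica method predicts (Theorem 1).
- All Parisi-like densities arise from complex block sizes of zero weight. Given $\beta$ and $\mu$, the set of these sizes determines the density up to a shift (Theorem 2).
- A density which is Parisi-like at two different temperatures is exponential (Theorem 3).
- Formula (2) is a bijection between positive mixtures of exponentials, modulo shifts, and probability measures $W$ on $(0,1)$. Among all densities, uniqueness fails for every $W$ with compact support in $(0,1)$ (Theorem 4).

It is known that a zero of a Mellin transform can erase a log-periodic modulation. This is the failure of the "cancellation property" studied in [17], where the transform is that of a given filter. In our problem it is the transform of the law of $Z$, which depends nonlinearly on the modulation to be erased.

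Section 2 sets up a generating function for the overlaps. Section 3 constructs Parisi-like densities and section 4 describes all of them. Section 5 treats two temperatures, and section 6 an arbitrary distribution of real block sizes. Two longer arguments are given in the appendices.

## 2. The general framework

### 2.1. Short review of the Poisson REM

The energies $E_i$ are the points of a Poisson process of intensity $\rho(dE)$. We call $\rho$ a density, although it may have atoms. Points with equal energies count as different configurations. We assume only that

$$
\rho(\mathbb R)=\infty,\qquad\int\min(1,e^{-\beta E})\,\rho(dE)<\infty, \tag{3}
$$

so that $0<Z<\infty$ almost surely. The overlaps do not change if all energies are shifted, or if the energies and the temperature are multiplied by a common factor. We use the second freedom to set either $\beta=1$ or $\beta_c=1$.

We recall from [7, §3] that $\langle e^{-tZ}\rangle=e^{\phi(t)}$, where $\phi(t)=\int(e^{-te^{-\beta E}}-1)\rho(dE)$. We also recall that $Y_{k,k'}=\sum_{i\ne j}w_i^kw_j^{k'}$ has the average

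$$
\langle Y_{k,k'}\rangle=\frac1{\Gamma(k+k')}\int_0^\infty t^{k+k'-1}\Phi_k(t)\Phi_{k'}(t)\,e^{\phi(t)}dt,\qquad\Phi_k=(-1)^k\phi^{(k)}. \tag{4}
$$

It is convenient to put $t=e^{\beta x}$ and to work with

$$
\psi(x)=\psi_\beta(x)=-\phi(e^{\beta x})=\int\Big(1-\exp\big[-e^{\beta(x-E)}\big]\Big)\rho(dE). \tag{5}
$$

This smooth function increases strictly from $0$ to $\infty$. It determines $\rho$, by uniqueness of the Laplace transform, and a shift of $\rho$ is a translation of $\psi$. From $ze^{-z}\le1-e^{-z}$ and from (5) one gets, for $u\ge0$,

$$
\psi'\le\beta\psi,\qquad\psi(x+u)\le e^{\beta u}\psi(x),\qquad\psi'(x+u)\le e^{\beta u}\psi'(x). \tag{6}
$$

The map $\rho\mapsto\psi$ is linear. For $0<\operatorname{Re}s<\beta$ it sends

$$
e^{sE}\ \longmapsto\ \frac{\Gamma(1-s/\beta)}{s}\,e^{sx}. \tag{7}
$$

### 2.2. The generating function of the block sizes

Let $X$ be an auxiliary random variable with $\mathbb P(X>x)=e^{-\psi(x)}$. Then $\psi(X)$ is exponential with mean $1$. For real $u$ and $\lambda=e^{\beta u}$, we define $H$ and claim the two equalities in

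$$
H(u):=\Big\langle\sum_i\frac{\lambda w_i}{1+(\lambda-1)w_i}\Big\rangle=\int_{-\infty}^\infty\psi'(x+u)\,e^{-\psi(x)}dx=\mathbb E\,\psi(X+u). \tag{8}
$$

*Proof:* With $z_i=e^{-\beta E_i}$, the $i$th term of the sum is $\int_0^\infty\lambda z_i\,e^{-t\lambda z_i-t(Z-z_i)}dt$. By the Mecke formula for Poisson processes, the average of the sum is $\int_0^\infty\lambda\Phi_1(\lambda t)e^{\phi(t)}dt$. The substitution $t=e^{\beta x}$ gives the first equality. The second is Tonelli's theorem. ∎

By its definition $H$ is finite and real analytic, and $H(0)=1$. For $|\lambda-1|<1$,
$$H(u)=\lambda\sum_{k\ge1}(1-\lambda)^{k-1}\langle Y_k\rangle .$$
With the values (1) this series equals $\lambda^\mu$. So for a probability measure $W$ on $(0,1)$,

$$
\text{(2) holds for all }k\quad\Longleftrightarrow\quad H(u)=\int e^{\beta\mu u}\,W(d\mu)\ \text{ for all }u. \tag{9}
$$

In particular the overlaps determine $W$, and $\rho$ is Parisi-like exactly when $H(u)=e^{\beta_cu}$, where $\beta_c=\mu\beta$.

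Whenever the integral converges absolutely, set

$$
M(s)=\int_{-\infty}^\infty e^{sx-\psi(x)}dx=\frac1\beta\,\Gamma(s/\beta)\,\langle Z^{-s/\beta}\rangle. \tag{10}
$$

If $\psi(x)=\sum_jc_je^{s_jx}$, then (8) gives

$$
H(u)=\sum_jW_je^{s_ju},\qquad W_j=c_js_jM(s_j). \tag{11}
$$

These are the weights found in [7] for the block sizes $\mu_j=s_j/\beta$, when the number of replicas is zero. A real block size present in $\rho$ always has a non-zero weight. A complex one is invisible if $\langle Z^{-\mu_j}\rangle=0$, and we then call it *hidden*.

## 3. Hidden block sizes and their consequences

**Theorem 1.** *Let $\beta>0$ and $0<\mu<1$. For every sufficiently large $\omega$ there are $A>0$, $0<\varepsilon\le\frac12$ and $\theta$ such that*

$$
\rho(E)=A\,e^{\mu\beta E}\,\big[1+\varepsilon\cos(\omega E+\theta)\big]
$$

*satisfies (1) for all $k$. Moreover, every density which satisfies (1) for all $k$ and is not exponential has*

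$$
\langle Y_2^2\rangle>\frac{(1-\mu)(3-2\mu)}3. \tag{12}
$$

The right side of (12) is the replica prediction [3]. Before the proof we give a different example, which is explicit and works at low temperature.

### 3.1. An explicit example

Take $\beta_c=1$, fix $q>1$ and put $L=\log q$. Consider the harmonic sum (see [18] for such sums)

$$
\Lambda(\xi)=\sum_{j\in\mathbb Z}q^je^{-q^j\xi}.
$$

It is an analytic bijection of $(0,\infty)$ with $\Lambda'<0$ and $\Lambda(q\xi)=\Lambda(\xi)/q$. Define $\psi$ by

$$
\Lambda(\psi(x))=e^{-x},\qquad\text{that is}\qquad\sum_{j\in\mathbb Z}q^je^{q^j\phi(t)}=t^{-\mu},\quad\mu=1/\beta. \tag{13}
$$

Then $\psi(x+L)=q\psi(x)$, and $p(x)=e^{-x}\psi'(x)$ is positive, analytic and $L$-periodic. Its Fourier coefficients $p_y$, $y\in\frac{2\pi}L\mathbb Z$, decay exponentially. By (7), $\psi$ comes from

$$
\rho(E)=\sum_y\frac{p_y}{\Gamma\big(1-(1+iy)/\beta\big)}\,e^{(1+iy)E}.
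$$

For $\beta\ge2$, Stirling's formula bounds the reciprocal of the Gamma factor by $Ce^{2|y|/\beta}$. Hence the series converges for large $\beta$, and $e^{-E}\rho(E)\to p(E)$ uniformly as $\beta\to\infty$. So $\rho$ is a positive density for all $\beta$ above some $\beta_0(q)$.

Cutting the integral (8) into periods gives

$$
H(u)=\int_0^L\psi'(x+u)\,\Lambda(\psi(x))\,dx=e^u\int_0^Lp(x+u)\,dx .
$$

The last integral does not depend on $u$, and $H(0)=1$. Thus $H(u)=e^u$, and (1) holds for every $k$.

This density is not exponential. Indeed $e^{-x}\psi(x)=\xi\Lambda(\xi)$ at $\xi=\psi(x)$, and Poisson summation gives $\xi\Lambda(\xi)=L^{-1}\sum_y\Gamma(1+iy)\xi^{-iy}$, which is not constant.

*Remark:* The hidden modulation can be arbitrarily strong. The function $\xi\Lambda(\xi)$ is at least $e^{-1}$ at $\xi=1$, while its value at $\xi=\sqrt q$ tends to $0$ as $q\to\infty$. By (5), $e^{-x}\psi(x)$ is the convolution of $e^{-E}\rho(E)$ with a positive kernel. So the ratio of the maximum to the minimum of $e^{-E}\rho(E)$ tends to infinity with $q$, for any choice of $\beta>\beta_0(q)$.

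### 3.2. The construction for arbitrary $\mu$

Here $\beta=1$. In view of section 6, we start from a mixture of exponentials. Fix $0<\mu_-\le\mu_+<1$, and let $\mathcal P$ be the set of probability measures on $[\mu_-,\mu_+]$, with the weak topology. For $c\in\mathcal P$ put

$$
\psi_c(x)=\int e^{\mu x}c(d\mu),\qquad\sigma=\int\mu\,c(d\mu).
$$

By Jensen's inequality, $\psi_c(x)\ge e^{\sigma x}$. Call a set $S\subset\mathbb R\setminus\{0\}$ *$d$-sparse* if $S=-S$ and distinct points of $S\cup\{0\}$ are at distance at least $d$. It may be empty, finite or infinite.

**Lemma 1.** *There is $d=d(\mu_-,\mu_+)$ with the following property. For every $d$-sparse $S$ and every $c\in\mathcal P$ there are coefficients $b_y=\overline{b_{-y}}$, $y\in S$, with $\sum|b_y|\le\frac12$, such that*

$$
\psi(x)=\psi_c(x)+\sum_{y\in S}b_y\,e^{(\sigma+iy)x} \tag{14}
$$

*satisfies $M(\sigma+iy)=0$ for all $y\in S$. The sequence $(b_y)$ is continuous in $c$ for the $\ell^1$ norm. The function (14) comes from the density*

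$$
\rho(E)=\int\frac{\mu\,e^{\mu E}}{\Gamma(1-\mu)}\,c(d\mu)+\sum_{y\in S}b_y\frac{(\sigma+iy)\,e^{(\sigma+iy)E}}{\Gamma(1-\sigma-iy)}, \tag{15}
$$

*in which the modulus of the sum is at most half the first term.*

This is proved in Appendix A by a contraction argument. When (14) is inserted in (8), the oscillating terms drop out and

$$
H(u)=\int e^{\mu u}\,\mu M(\mu)\,c(d\mu). \tag{16}
$$

For the first part of Theorem 1, take $\mu_\pm=\mu$, $c=\delta_\mu$ and $S=\{\pm\omega\}$ with $\omega\ge d$. Then (16) and $H(0)=1$ give $H(u)=e^{\mu u}$. The coefficient $b_\omega$ is not zero, because $\psi(x)=e^{\mu x}$ would give $M(\mu+i\omega)=\Gamma(1+i\omega/\mu)/\mu\ne0$. So (15) has the required form.

### 3.3. The fluctuations of $Y_2$

The Cauchy–Schwarz inequality in (4) gives, for any density,

$$
\big(2\langle Y_{2,1}\rangle\big)^2\le6\,\langle Y_{2,2}\rangle\,\langle Y_{1,1}\rangle .
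$$

Equality requires $t\Phi_2$ to be proportional to $\Phi_1$. Then $\phi'$ is a multiple of a power of $t$, and $\rho$ is exponential.

In every sample $Y_{1,1}=1-Y_2$, $Y_{2,1}=Y_2-Y_3$ and $Y_2^2=Y_4+Y_{2,2}$. If (1) holds, then $\langle Y_{1,1}\rangle=\mu$ and $2\langle Y_{2,1}\rangle=\mu(1-\mu)$. For a density which is not exponential, it follows that

$$
\langle Y_2^2\rangle>\frac{(1-\mu)(2-\mu)(3-\mu)}6+\frac{\mu(1-\mu)^2}6=\frac{(1-\mu)(3-2\mu)}3 .
$$

This completes the proof of Theorem 1. ∎

## 4. The case of a general Parisi-like density

We now assume nothing about $\rho$ beyond (3). Recall that a function $g$ is almost periodic if it is a uniform limit of trigonometric polynomials. Its Fourier coefficient $g_y$ is the mean value of $g(x)e^{-iyx}$, and its frequencies are the $y$ with $g_y\neq0$. The approximating polynomials can be chosen to contain only these frequencies.

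**Theorem 2.** *Let $0<\mu<1$ and $\beta_c=\mu\beta$. A density satisfies (1) for all $k$ if and only if $g(x)=e^{-\beta_cx}\psi(x)$ is almost periodic and*

$$
\big\langle Z^{-(\beta_c+iy)/\beta}\big\rangle=0\qquad\text{for every }y\in S:=\{y\ne0:\ g_y\ne0\}. \tag{17}
$$

*In that case $S$ has no finite accumulation point. Two such densities with the same $\beta$, $\mu$ and $S$ differ by a shift of the energies.*

In the proof we take $\beta_c=1$, so that $\beta>1$.

### 4.1. Exponential bounds

We first show that $H(u)=e^u$ implies

$$
0<\inf g\le\sup g<\infty. \tag{18}
$$

Shift the energies so that $\psi(0)=1$. By (8), $\mathbb E\psi(X+u)=e^u$ for all $u$. Keeping only the event $X>0$ gives $\psi(u)\le e^{1+u}$, which is the upper bound. Taking $u=-x$ and keeping only $X>x$ gives $e^{-\psi(x)}\le e^{-x}$, that is $\psi(x)\ge x$.

Now let $u\ge0$ and split the expectation at $X=\beta u$. On the event $X>\beta u$ we have $\psi(X)>\beta u$. By (6) and the exponential law of $\psi(X)$,

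$$
e^u\le\psi\big((1+\beta)u\big)+e^{\beta u}\,\mathbb E\big[\psi(X);\,\psi(X)>\beta u\big]=\psi\big((1+\beta)u\big)+1+\beta u .
$$

So $\psi$ grows at least exponentially, and $\mathbb Ee^{sX}<\infty$ for all $s>0$. Using (6) once more, $e^u\le\psi(u)\,\mathbb E\max(1,e^{\beta X})$ for every real $u$. This is the lower bound in (18).

### 4.2. Almost periodicity

Suppose that $H(u)=e^u$. By (18) and (6), $g$ is bounded and Lipschitz, and $M(s)$ is analytic for $\operatorname{Re}s>0$. Integrating (8) over $u$ from $-\infty$ gives

$$
\int g(x+u)\,f(x)\,dx=1\quad\text{for all }u,\qquad f(x)=e^{x-\psi(x)}. \tag{19}
$$

The Fourier transform $\int f(x)e^{iyx}dx$ is $M(1+iy)$. Its zero set $D$ is symmetric, and has no finite accumulation point since $M(1)>0$.

We use Wiener's theorem in the following form [19, Theorem 9.3]. If the convolution of a bounded function with an integrable function vanishes, then the distributional Fourier transform of the first is supported on the zeros of the Fourier transform of the second. Applied to $g-1/M(1)$, this shows that the Fourier transform of $g$ is supported in $D\cup\{0\}$.

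Let $\chi$ be a Schwartz function of integral $1$ whose Fourier transform has compact support. The convolution of $g$ with $\epsilon^{-1}\chi(x/\epsilon)$ is bounded, and its Fourier transform has finite support. It is therefore a trigonometric polynomial with frequencies in $D\cup\{0\}$. As $\epsilon\to0$ it converges uniformly to $g$. Hence $g$ is almost periodic and $S\subset D$. By (10) this is (17).

Conversely, suppose that $g$ is almost periodic and that (17) holds. A positive almost periodic function exceeds some positive constant at some point of every sufficiently long interval. Since $\psi$ increases, (18) follows, and $f$ is integrable. By uniform approximation, every almost periodic function $h$ with frequencies in $S\cup\{0\}$ satisfies

$$
\int h(x)\,e^{x-\psi(x)}dx=h_0\,M(1). \tag{20}
$$

The choice $h(x)=g(x+u)$ gives $\int_{-\infty}^uH(v)\,dv=g_0M(1)e^u$. Since $H(0)=1$, we get $H(u)=e^u$.

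### 4.3. Uniqueness

The last assertion of Theorem 2 is the case $\beta_1=\beta_2$ of the next lemma. We allow different temperatures for use in section 5.

**Lemma 2.** *For $j=1,2$, let $\rho_j$ be Parisi-like at $\beta_j$, and let $\psi_j$ be its function (5) at that temperature. If the two models have the same $\beta_c$ and the same set $S$, then $\psi_2$ is a translate of $\psi_1$.*

*Proof:* Take $\beta_c=1$. Replacing $\psi(x)$ by $\psi(x+a)$ multiplies $g_y$ by $e^{(1+iy)a}$. We can therefore translate both functions so that $g_0=1$. Then $h=e^{-x}(\psi_1-\psi_2)$ has mean zero and frequencies in $S$. Apply (20) to $h$ for each of the two models and subtract:

$$
\int\big(\psi_1(x)-\psi_2(x)\big)\big(e^{-\psi_1(x)}-e^{-\psi_2(x)}\big)\,dx=0 .
$$

The integrand is continuous, and strictly negative wherever $\psi_1\ne\psi_2$. Hence $\psi_1=\psi_2$. ∎

## 5. The overlaps at two temperatures

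### 5.1. The Poisson REM

A modulation can be hidden at one temperature only. The next theorem uses the $\langle Y_k\rangle$ at each temperature separately, and no overlap between the two temperatures.

**Theorem 3.** *Let $\beta<\beta'$, and let $\rho$ satisfy (3). Suppose that (1) holds for all $k$ at $\beta$ with some $\mu\in(0,1)$, and at $\beta'$ with some $\mu'\in(0,1)$. Then $\mu\beta=\mu'\beta'=\beta_c$ and $\rho(dE)=Ae^{\beta_cE}dE$.*

*Proof:* Let $\mathcal N(x)=\rho((-\infty,x])$. For $\gamma=\beta$ or $\beta'$, definition (5) can be written

$$
\psi_\gamma(x)=\int_0^\infty\mathcal N\big(x-\gamma^{-1}\log z\big)\,e^{-z}dz. \tag{21}
$$

In particular $\psi_\gamma\ge(1-e^{-1})\mathcal N$. Choose units in which $\mu\beta=1$. By (18), $n(x)=e^{-x}\mathcal N(x)$ is bounded. As $\beta'>1$, (21) then gives $\psi_{\beta'}(x)\le Ce^x$ on the whole line. By (18) at $\beta'$, we also have $\psi_{\beta'}(x)\ge C^{-1}e^{\mu'\beta'x}$ on the whole line. Hence $\mu'\beta'=1$.

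Write $g=e^{-x}\psi_\beta$ and $\tilde g=e^{-x}\psi_{\beta'}$. Equation (21) says that $g=n*\kappa_\beta$ and $\tilde g=n*\kappa_{\beta'}$. Here $\kappa_\gamma$ is an integrable kernel, and convolution with it multiplies $e^{iyx}$ by $\Gamma(1-(1+iy)/\gamma)$. It follows that $g*\kappa_{\beta'}=\tilde g*\kappa_\beta$, and so

$$
\frac{g_y}{\Gamma(1-\mu-i\mu y)}=\frac{\tilde g_y}{\Gamma(1-\mu'-i\mu'y)}\qquad\text{for all }y. \tag{22}
$$

The set $S$ is therefore the same at the two temperatures. By Lemma 2, $\psi_{\beta'}$ is a translate of $\psi_\beta$, which implies $|g_y|/g_0=|\tilde g_y|/\tilde g_0$. Comparing with (22), we see that for $y\in S$ the quantity

$$
\frac{\Gamma(1-\mu)^2}{|\Gamma(1-\mu-i\mu y)|^2}=\prod_{j\ge1}\Big(1+\frac{\mu^2y^2}{(j-\mu)^2}\Big)
$$

takes the same value at $\mu$ and at $\mu'$. For $y\ne0$ each factor is strictly increasing in $\mu\in(0,1)$, and $\mu'<\mu$. So $S$ is empty. Then $g$ is constant, and $\rho$ is exponential by (7). ∎

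### 5.2. The REM with $2^N$ independent energies

By compactness, Theorem 3 gives a criterion for finite systems. The distribution of the energies may be discrete and may depend on $N$ in any way.

**Corollary.** *Consider $2^N$ independent energies with a common law $P_N$ on $\mathbb R$, and fix $0<\beta<\beta'$. Suppose that, as $N\to\infty$, every $\langle Y_k\rangle$ converges to (1) at $\beta$ and at $\beta'$, with parameters $\mu,\mu'\in(0,1)$. Then $\mu\beta=\mu'\beta'=\beta_c$. After a deterministic shift depending on $N$, the energies converge in law to a Poisson process of density $Ae^{\beta_cE}$.*

The proof is in Appendix B, where we also show that one temperature is not enough.

## 6. An arbitrary distribution of real block sizes

For two exponentials, the weights $W_1,W_2$ in [7] are given implicitly through negative moments of $Z$. One can ask which weights occur, and whether they fix the amplitudes.

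**Theorem 4.** *Let $\beta>0$ and let $W$ be a probability measure on $(0,1)$.*

*(a) Up to a shift of the energies, there is exactly one density of the form $\rho(E)=\int_{(0,1)}e^{\beta\mu E}A(d\mu)$, with $A$ a positive measure, which satisfies (3) and (2).*

*(b) If $W$ has compact support in $(0,1)$, then (2) is also satisfied by a continuum of smooth positive densities, no two of which are shifts of each other.*

We take $\beta=1$. By (7), the densities in (a) correspond to $\psi_c(x)=\int e^{\mu x}c(d\mu)$, with $c$ a finite non-zero positive measure on $(0,1)$. Exactly one shift makes $\psi_c(0)=1$, that is, makes $c$ a probability measure. By (8) and (9), condition (2) then reads

$$
W(d\mu)=m(\mu)\,c(d\mu),\qquad m(\mu)=\mu M(\mu)=\mathbb Ee^{\mu X}. \tag{23}
$$

The function $m$ is finite because $\psi_c(x)\ge e^{\sigma x}$, where $\sigma>0$ is the mean of $c$.

### 6.1. Uniqueness among positive mixtures

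We adapt the uniqueness argument for a measure of product form with given marginals (Schrödinger's system, see [20]). Let $c_1,c_2$ solve (23), and let $x_j(\xi)$ be the inverse function of $\psi_{c_j}$. On $(0,\infty)\times(0,1)$ define

$$
\pi_j(d\xi,d\mu)=\frac{e^{\mu x_j(\xi)}}{m_j(\mu)}\;e^{-\xi}d\xi\;W(d\mu).
$$

When $\xi$ is exponential with mean $1$, $x_j(\xi)$ has the law of $X_j$. So the second marginal of $\pi_j$ is $W$. By (23), its first marginal is $\psi_{c_j}(x_j(\xi))e^{-\xi}d\xi=\xi e^{-\xi}d\xi$. Thus $\pi_1$ and $\pi_2$ have the same marginals.

Put $\Delta(\xi)=x_1(\xi)-x_2(\xi)$ and $R(\mu)=\mu^{-1}\log[m_1(\mu)/m_2(\mu)]$. Equality of the marginals gives

$$
\int\big[\arctan\Delta(\xi)-\arctan R(\mu)\big]\,d(\pi_1-\pi_2)=0 .
$$

The density of $\pi_1-\pi_2$ with respect to $e^{-\xi}d\xi\,W(d\mu)$ has the same sign as the bracket. Hence $\Delta(\xi)=R(\mu)$ for almost every pair $(\xi,\mu)$. So the continuous function $\Delta$ is constant, and the two densities differ by a shift.

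### 6.2. Existence

Suppose first that $W$ is supported in $[\mu_-,\mu_+]$, and let $S$ be any $d$-sparse set. For $c\in\mathcal P$ let $\psi$ be the function (14), and put $m_c(\mu)=\mu M(\mu)>0$. For each $x$, $\psi(x)$ is continuous in $c$ and is at least $e^{\sigma x}/2$. By dominated convergence, $m_c(\mu)$ is jointly continuous in $(c,\mu)$. Therefore

$$
c\ \longmapsto\ \frac{m_c^{-1}\,W}{\int m_c^{-1}\,dW}
$$

is a continuous map of the compact convex set $\mathcal P$ to itself. By the Schauder–Tychonoff theorem it has a fixed point, for which $m_c\,c$ is a multiple of $W$. By (16) and $H(0)=1$, the multiple is $1$. So the density (15) satisfies (2). The choice $S=\emptyset$ proves (a) for such a $W$.

For a general $W$, let $W_n$ be $W$ conditioned on $[1/n,1-1/n]$. Let $c_n=W_n/m_n$ be the probability measure just found for $W_n$. Since $\psi_{c_n}(0)=1$, we have $m_n\ge\mathbb P(X_n>0)=e^{-1}$. Thus $c_n\le2eW$ for large $n$, and a subsequence converges weakly to a probability measure $c$ on $(0,1)$.

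Along this subsequence $\psi_{c_n}\to\psi_c$ pointwise, and $\psi_{c_n}(x)\ge e^{\sigma_nx}$ with $\sigma_n\to\sigma>0$. By dominated convergence in (10), $m_n\to m$ uniformly on compact subsets of $(0,1)$. Passing to the limit in $W_n=m_nc_n$ gives (23), which proves (a).

### 6.3. Other densities with the same block sizes

Let $W$ have compact support. Denote by $\psi_*$ the solution in (a) with $\psi_*(0)=1$, and by $\sigma_*$ and $M_*$ the associated quantities. Apply the construction of section 6.2 with $S=\{\pm y\}$, for $y\ge d$.

If $b_y=0$, then $\psi=\psi_*$ by section 6.1, and so $M_*(\sigma_*+iy)=0$. As $M_*$ is analytic and not identically zero, this can happen only for a discrete set of $y$.

For every other $y$, (14) is an entire function with $b_y\ne0$. Its part $\psi_c$ is bounded on each vertical line. Hence $v^{-1}\log|\psi(x+iv)|\to y$ as $v\to+\infty$, for every real $x$. Different values of $y$ thus give densities which are not shifts of each other. This proves (b). ∎

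## 7. Conclusion

Derrida and Mottishaw attach to a Poisson REM a distribution of block sizes. We have seen that every distribution of real sizes in $(0,1)$ occurs, and that it determines the density among positive mixtures of exponentials, up to a shift. Among all densities information can be lost, because a complex block size $\mu_j$ drops out of the overlaps when $\langle Z^{-\mu_j}\rangle=0$. For Parisi's formula (1) this is the only way in which uniqueness fails.

Checking (1) for every $k$ at one temperature is therefore not enough to establish Parisi's statistics, even when the energies are independent. For a Poisson REM it becomes enough if one also checks either $\langle Y_2^2\rangle$ or the same formula at a second temperature.

We leave two questions open. Theorem 2 allows at most one density for each set of hidden block sizes, but does not say exactly which sets occur at a given temperature. We also do not know whether the $\langle Y_k\rangle$ at two temperatures determine the density when they are not of the form (1).

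## Appendix A: Proof of Lemma 1

Here $\beta=1$. Since $\mu_+<1$, we can choose

$$
\frac\pi2<a<a'<\frac\pi{2\mu_+},\qquad\eta=a'-a,\qquad\delta=\cos(a'\mu_+)\in(0,1).
$$

Constants $C$ depend only on $\mu_\pm$, $a$ and $a'$, and we assume $d\ge1$. We work in the real Banach space of sequences $b=(b_y)_{y\in S}$ with $b_{-y}=\overline{b_y}$ and

$$
\|b\|=\sum_{y\in S}|b_y|\,e^{a|y|}<\infty .
$$

### A.1. The equations for the coefficients

For an integer $p\ge1$ and real $\omega$, let

$$
I_p(\omega)=\int_{-\infty}^\infty e^{(p\sigma+i\omega)x-\psi_c(x)}dx .
$$

For $|v|\le a'$ we have $\operatorname{Re}\psi_c(x+iv)\ge\delta\psi_c(x)\ge\delta e^{\sigma x}$. So the contour can be moved to the line $\operatorname{Im}x=a'\operatorname{sgn}\omega$, which gives the first bound in

$$
|I_p(\omega)|\le\frac{(p-1)!}{\mu_-\,\delta^p}\,e^{-a'|\omega|},\qquad I_2(0)\ge\frac1{2e}. \tag{24}
$$

The second bound holds because $\psi_c(x)\le1$ for $x\le0$.

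Let $\|b\|\le\delta/2$, let $\psi$ be given by (14), and put $F(b)_y=M(\sigma-iy)$. We expand the exponential of the sum in (14). This is justified by dominated convergence, since $\psi_c(x)\ge e^{\sigma x}$ and $\sum|b_y|\le\frac12$. The result is $F(b)=\sum_{p\ge0}T_p(b,\dots,b)$, where

$$
T_p(b^1,\dots,b^p)_y=\frac{(-1)^p}{p!}\sum_{y_1,\dots,y_p\in S}b^1_{y_1}\cdots b^p_{y_p}\,I_{p+1}(y_1+\dots+y_p-y).
$$

As $S=-S$, the equation to solve is $F(b)=0$.

### A.2. The contraction

Put $K=2/(1-e^{-\eta})$. Since $S$ is $d$-sparse,

$$
\sum_{y\in S}e^{-\eta|\omega-y|}\le K\quad(\omega\in\mathbb R),\qquad\sum_{y\in S\setminus\{\omega\}}e^{-\eta|\omega-y|}\le Ke^{-\eta d}\quad(\omega\in S\cup\{0\}). \tag{25}
$$

For $\omega=y_1+\dots+y_p$ we also have

$$
e^{a|y|}e^{-a'|\omega-y|}\le e^{a|y_1|}\cdots e^{a|y_p|}\,e^{-\eta|\omega-y|}.
$$

Together with (24) and the first bound in (25), this shows that the $p$-linear map $T_p$ has norm at most $K/(\mu_-\delta^{p+1})$. The diagonal part of $T_1$ is $-I_2(0)$ times the identity. The second bound in (25) then gives

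$$
\|T_0\|\le Ce^{-\eta d},\qquad\|T_1+I_2(0)\,\mathrm{Id}\|\le Ce^{-\eta d}.
$$

Consider the map $G(b)=b+F(b)/I_2(0)$. By these estimates, $\|G(0)\|\le Ce^{-\eta d}$. On the ball $\|b\|\le r$, with $r\le\delta/2$, its Lipschitz constant is at most

$$
Ce^{-\eta d}+C\sum_{p\ge2}p\,(r/\delta)^{p-1}\le C\,(e^{-\eta d}+r).
$$

Choose $r$ small and then $d$ large, so that this constant is at most $\frac12$ and $\|G(0)\|\le r/2$. Then $G$ is a contraction of the ball, and its fixed point solves $F(b)=0$.

Each $I_p(\omega)$ is continuous in $c$, and all the bounds are uniform in $c$. By dominated convergence, $G(b)$ is continuous in $c$ for fixed $b$. The contraction being uniform, its fixed point is continuous in $c$.

### A.3. Positivity of the density

The first term of (15) is at least $\kappa e^{\sigma E}$, where $\kappa>0$ is the minimum of $\mu/\Gamma(1-\mu)$ on $[\mu_-,\mu_+]$. Since $a>\pi/2$, Stirling's formula gives

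$$
\frac{|\sigma+iy|}{|\Gamma(1-\sigma-iy)|}\le Ce^{a|y|}.
$$

So the sum in (15) converges absolutely, is real, and has modulus at most $Cr\,e^{\sigma E}$. When choosing $r$ above, we also require $Cr\le\kappa/2$. Then (15) is a positive density satisfying (3), and by (7) its function $\psi$ is (14). ∎

## Appendix B: Proof of the Corollary

Put $\rho_N=2^NP_N$, and define $\psi_{N,\gamma}$ by (5) for $\gamma=\beta,\beta'$. Shift the energies so that $\psi_{N,\beta}(0)=1$. The calculation leading to (8) now gives

$$
H_{N,\gamma}(u)=\int\psi_{N,\gamma}'(x+u)\,\big(1-2^{-N}\psi_{N,\gamma}(x)\big)^{2^N-1}dx. \tag{26}
$$

The structural distributions are probability measures on $[0,1]$ whose moments converge, so they converge weakly. Hence $H_{N,\beta}(u)\to e^{\mu\beta u}$ and $H_{N,\beta'}(u)\to e^{\mu'\beta'u}$ for every real $u$.

*Compactness.* For $\gamma=\beta$ and $x\le0$, the last factor in (26) is at least $e^{-1}$. Therefore

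$$
\int\min\big(1,e^{\beta(u-E)}\big)\rho_N(dE)\le2\psi_{N,\beta}(u)\le2e\,H_{N,\beta}(u).
$$

Consider the measures $\min(1,e^{-\beta E})\rho_N(dE)$. Taking $u=0$ shows that their masses are bounded. Taking $u=\mp T$ shows that, as $N\to\infty$, their masses on $E\le-T$ and on $E\ge T$ have upper limits at most $2e\,e^{-\mu\beta T}$ and $2e\,e^{-(1-\mu)\beta T}$. So they are tight.

Let $\min(1,e^{-\beta E})\rho(dE)$ be the weak limit of a subsequence. Along it, $\psi_{N,\gamma}\to\psi_\gamma$ and $\psi'_{N,\gamma}\to\psi'_\gamma$ pointwise at both temperatures, and $\psi_\beta(0)=1$.

*The limit satisfies (3).* Fatou's lemma in (26) gives

$$
\int\psi_\beta'(x+u)e^{-\psi_\beta(x)}dx\le e^{\mu\beta u}.
$$

If $\rho$ had a finite mass $\ell>0$, the left side would be at least $\ell e^{-\ell}$ for every $u$. This is impossible as $u\to-\infty$.

*The limit is Parisi-like.* At $u=0$ the integrands in (26) are probability densities, and they converge pointwise to the probability density $\psi_\gamma'e^{-\psi_\gamma}$. By Scheffé's lemma they converge in $L^1$. For $u\ge0$ the ratio $\psi'_{N,\gamma}(x+u)/\psi'_{N,\gamma}(x)$ converges pointwise and is at most $e^{\gamma u}$, by (6). Hence $H_{N,\gamma}(u)\to H_\gamma(u)$ for $u\ge0$. Since $H_\gamma$ is analytic, $\rho$ is Parisi-like at both temperatures.

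By Theorem 3, $\mu\beta=\mu'\beta'$ and $\rho$ is exponential. Its amplitude is fixed by $\psi_\beta(0)=1$, so the limit does not depend on the subsequence. Thus $2^NP_N((-\infty,x])\to\rho((-\infty,x])$ for every $x$. For independent energies this is convergence to the Poisson process of density $\rho$. ∎

*One temperature is not enough.* Let $\rho$ be a modulated density from Theorem 1, and let $2^NP_N$ be its restriction to the left half-line of mass $2^N$. The energies converge to the Poisson process of density $\rho$, so no shift can give an exponential limit. The argument with Scheffé's lemma gives $H_{N,\beta}(u)\to e^{\mu\beta u}$ for $u\ge0$. By analyticity, every weak limit of the structural distributions has the moments (1). So every $\langle Y_k\rangle$ converges to (1).
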